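# Heal or Collapse: A Short Proof of the Steady-State Theorem for Finite, Connected Self-Healing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the message-passing model of Behfarnia and Eslami, failures spread through a physical network while a cyber network repairs them. The main theorem about this model says that the system ends in complete healing or complete collapse. This paper gives a short proof for finite systems with a connected physical network, in which contagion and healing act simultaneously and a repair does not block a new failure. The transmission probability may be any number strictly between 0 and 1. The proof exhibits one pattern of messages that drives every configuration to one of the two final states. The deterministic case is classified separately, and examples show that the assumptions cannot be dropped. The analogous claim for the density evolution recursion is false in general. It is proved away from a single threshold when physical messages are not lost and the degree distribution satisfies a convexity condition. Finally, the known sufficient condition for healing of the lossless recursion is given a complete proof.

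## I. Introduction

A cyber-physical system (CPS) joins a network of physical components to a network of controllers. The coupling lets the controllers repair damage, but it also lets damage pass from one network to the other. Behfarnia and Eslami [1] modeled both effects by message passing, in analogy with erasure decoding. Their steady-state theorem [1, Theorem 3] asserts that the contest has only two outcomes: every node recovers, or every node fails.

The argument in [1] concerns finite networks. It treats two physical nodes, then one cluster of nodes, then many clusters, with a formula for the probability of a transient state at each stage. We show that the stages and the formulas can all be omitted. The contributions are as follows:

- We prove the steady-state theorem for every finite connected physical network and every initial disturbance, under the simultaneous update rule (1), when the transmission probability lies in $(0,1)$. Message losses are allowed. The proof uses one induction on distance and the repetition of independent trials.
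- We settle the case of transmission probability 1, where there is exactly one family of exceptions.
- The text of [1] also reads the theorem as saying that the density evolution recursion tends to 0 or 1. We show that this reading is false, and prove a threshold version when physical messages are not lost and, for example, the degrees are all equal or at most eight.
- We prove the sufficient condition for healing [1, Theorem 4] for the lossless recursion, without truncating a series.

Section II discusses earlier work, and Section III fixes the model. Section IV states the steady-state theorem, and Section V treats density evolution. Section VI gives counterexamples, and Section VII concludes. All proofs are in the Appendix. The proof of the main theorem, Appendix A, needs only Section III.

## II. Related Work

Buldyrev et al. [5] analyzed cascading failures in two interdependent networks without repair. Stippinger and Kertész [6] added healing through the creation of links. Behfarnia and Eslami introduced the present model and the sufficient condition in [2], and studied delays and steady states in [3] and [1]. The steady-state theorem is also announced in the dissertation [4]. We have consulted only the abstracts of [3] and [4], and the argument in [1] is the only earlier one known to us.

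The tools used here are standard. An event that keeps a fixed positive chance of occurring will eventually occur; this principle underlies the theory of absorbing Markov chains and is stated by Williams [7, §10.11]. Our blocked clusters play the role of the stopping sets of Di et al. [8]. Cooper et al. [9] studied a related epidemic in which one persistent source infects a whole graph. The use of monotonicity to locate the limit of a recursion is routine in coding theory [10, Ch. 3].

Our proof differs from that of [1] in three ways: i) it treats all network sizes at once, ii) it neither assumes equal degrees nor multiplies probabilities across interacting clusters, and iii) it proves that a double failure in one cluster spreads to the entire network, a step that [1] asserts without proof.

## III. Problem Formulation and Modeling

This section restates the model of [1, Section V] and makes the order of events explicit.

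### A. Network Model

The physical network is a finite graph $G=(V,E)$ with $n$ nodes. The set $V$ is partitioned into *clusters*, each controlled by its own cyber node. Cluster sizes are arbitrary, and the cyber nodes form an arbitrary graph. For random networks, the results apply to each realization that satisfies their hypotheses.

### B. Initial Disturbance, Contagion, and Healing

Let $S_l\subseteq V$ be the set of failed physical nodes after $l$ iterations.

- **Initial disturbance:** An arbitrary set $S_0$ fails in a previously healthy system.
- **Physical contagion:** In each iteration, each failed node sends a defection (D) message to each physical neighbor with probability $p$.
- **Cyber contagion:** A cyber node whose whole cluster has failed is out of service. A cyber node also goes out of service if it has cyber neighbors and all of them are out of service. Outages have no other cause.
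- **Healing:** If a cyber node is in service and its cluster has exactly one failed node, it sends that node a healing (H) message.

### C. Message Passing

Messages are lost with probability $P_{mp}$ within the physical network, $P_{mc}$ within the cyber network, and $P_{mi}$ between the two. Messages within the cyber network only report outages. A lost report from a physical node may prevent a repair, but cannot cause one. All random choices are independent of each other and of $S_0$. The *transmission probability* along an edge is

$$q=p(1-P_{mp}).$$

Starting from $S_l$, let $H_l$ be the set of nodes that receive an H message, and let $D_l$ be the set that receive a D message from a physical neighbor. Then

$$S_{l+1}=(S_l\setminus H_l)\cup D_l. \tag{1}$$

Rule (1) contains two conventions. First, a node can pass on its failure in the iteration in which it is healed, as in the proof of the steady-state theorem in [1, Appendix C]. Second, a node that is being healed can be hit again, as in the last update of [1, Appendix E]. Example 2 shows that both conventions matter.

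*Complete healing* means that all physical and cyber nodes work. *Complete collapse* means that none does.

## IV. Steady-State Analysis of Cyber-Physical Systems

### A. Complete Healing or Complete Collapse

The following is Theorem 3 of [1], with its hypotheses written out. Connectedness is part of the description of a CPS in [1, Section III-D].

**Theorem 1.** *Consider the system of Section III with $G$ connected and $q>0$. Assume that $q<1$ or $P_{mi}>0$. Then, with probability one, the system reaches complete healing or complete collapse at a finite time $T$ and stays there. Moreover, there is a $\theta>0$, independent of $S_0$, such that*

$$\Pr\{T>kn\}\le(1-\theta)^k,\qquad k=1,2,\dots \tag{2}$$

The idea is to wait for one iteration without contagion, followed by $n-1$ iterations in which every edge transmits. If all failures are repairable, the first iteration removes them. Otherwise some node has failed permanently, and the other iterations carry its failure everywhere. The constant $\theta$ may be very small in a large network.

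### B. The Deterministic Case

For connected $G$ and $q>0$, one case remains.

**Theorem 2.** *Consider the system of Section III with $G$ connected, $n\ge2$, $q=1$ and $P_{mi}=0$. Every nonempty disturbance leads to complete collapse, unless $G$ is bipartite and every cluster is a pair with one node on each side. In that case, a single initial failure leads to neither healing nor collapse.*

## V. Density Evolution Analysis

Let every cluster have $a\ge2$ nodes. Let the polynomials $\lambda(z)=\sum_{i\ge1}\lambda_iz^i$ and $\rho(z)=\sum_{i\ge1}\rho_iz^i$ be the physical and cyber degree distributions. The recursion of [1, Theorem 1] is $x_0=\epsilon$, $x_{l+1}=f(x_l)$, where, after collecting terms,

$$f(x)=y\big[1-\sigma(1-y)^{a-1}R(y)\big], \tag{3}$$

$$y=1-(1-x)L,\qquad L=P_{mp}+(1-P_{mp})\lambda(1-px),$$

$$\sigma=(1-P_{mi})^a,\qquad R(y)=1-\rho\big(\sigma(1-P_{mc})y^a\big).$$

This recursion treats messages as independent and applies healing after contagion, so it is a different object from (1). We take (3) as a definition and make no claim about how well it approximates a finite network.

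### A. Steady-State Behavior of the Recursion

The sequence $x_l$ need not tend to 0 or 1, and it can fail to do so for a whole interval of disturbances (Example 3). A convexity condition leaves at most one exceptional value.

**Theorem 3.** *Let $a\ge2$, $p>0$ and $P_{mp}=0$. Suppose that $1/\lambda$ is convex on $(0,1]$, which holds if $\lambda(z)=z^d$ or if all physical degrees are at most $8$. Then there is an $\epsilon^*\in[0,1]$ such that $x_l\to0$ for $\epsilon<\epsilon^*$ and $x_l\to1$ for $\epsilon>\epsilon^*$. If no messages are lost, then $0<\epsilon^*<1$ and $f(\epsilon^*)=\epsilon^*$.*

### B. Sufficient Condition for Healing

The next statement is Theorem 4 of [1]. It needs no convexity.

**Theorem 4.** *Let $a\ge2$ and $P_{mp}=P_{mc}=P_{mi}=0$. Then $x_l\to0$ whenever*

$$\epsilon<\frac{1}{(a-1)\big(1+p\lambda'(1)\big)^2}. \tag{4}$$

The derivation in [1], [2] keeps the quadratic Taylor term of $f$ and drops the rest. We show that this term bounds $f$ from above when $a\ge3$. For $a=2$ it need not: $p=0$ and $\rho(z)=z$ give $f(x)=x^2+x^3-x^4$. That case needs its own estimate.

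## VI. Examples

No messages are lost in these examples.

*Example 1 (connectedness and $q>0$).* Let there be at least two clusters, and let $S_0$ be one entire cluster. If $q=0$, or if no edge leaves that cluster, then $S_l=S_0$ forever.

*Example 2 (order of events).* Let $G$ be the path $1,2,\dots,6$, with clusters $\{1,2\}$, $\{3,4\}$, $\{5,6\}$ and a triangle as cyber network. Take $S_0=\{3,4\}$. These two nodes never recover.

Suppose that (1) is changed so that healing acts on the result of contagion within the same iteration. Then nodes 2 and 5 are repaired as soon as they are hit, and $S_l=S_0$ forever.

Suppose instead that an H message overrides a simultaneous D message. Then nodes 5 and 6 are never failed together, nor are nodes 1 and 2. Indeed, if exactly one node of such a pair is failed, it works at the next step. If neither is failed, the end node cannot be hit. So the dichotomy fails under either change.

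*Example 3 (density evolution).* Take $a=2$, $p=0.1$, $\lambda(z)=0.9z+0.1z^{3000}$ and any $\rho$. By (3),

$$f(x)=y^2+y(1-y)\rho(y^2)\in[y^2,\,2y^2].$$

At $x=0.01$ we have $L\le0.9+0.1e^{-3}<0.905$, so $y>0.1$ and $f(x)>0.01$. At $x=0.2$ we have $L\ge0.882$, so $y<0.3$ and $f(x)<0.2$. Since $f$ is nondecreasing, it maps $[0.01,0.2]$ into itself. For $\epsilon$ in this interval, $x_l$ tends to neither 0 nor 1.

## VII. Conclusion

For a finite connected network evolving by (1) with $0<q<1$, the steady-state theorem follows from a single pattern of messages that settles every configuration. Neither degrees nor cluster sizes enter the argument. The density evolution recursion behaves differently. It has a single threshold under the hypotheses of Theorem 3, but in general it can remain at an intermediate density.

## VIII. Appendix

### A. Proof of Theorem 1

Call a cluster *blocked* if it has at least two failed nodes or no working node. A blocked cluster receives no H message, so its failures are permanent. If no cluster is blocked, then none ever was, and so every cyber node is in service. Hence $S_l=\emptyset$ is complete healing, $S_l=V$ is complete collapse, and both states persist.

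Make the random choices for every link and every iteration in advance, whether or not they are used. Call an iteration *silent* if no directed edge of $G$ would transmit a failure, and *full* if every one would.

> **(∗)** If a node $v$ stays failed throughout $n-1$ consecutive full iterations, then the system collapses.

Indeed, after $j$ of these iterations, all nodes within distance $j$ of $v$ are failed. This follows from (1) by induction, since each such node other than $v$ has a neighbor within distance $j-1$ of $v$. As $G$ is connected, all distances are at most $n-1$.

Cut time into periods of $n$ iterations.

- If $P_{mi}=0$, call a period *good* when its first iteration is silent and the rest are full. If a cluster is blocked at the start of a good period, apply (∗) to one of its failed nodes. If none is blocked, every failed node receives an H message, and the silent iteration heals the system.
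- If $P_{mi}>0$, call a period *good* when all its iterations are full and every possible H message is lost. Either no node is failed at its start, or (∗) applies to any failed node.

Thus every good period ends in complete healing or complete collapse. A period is good when finitely many independent choices take prescribed values, each of positive probability. The periods are therefore good independently, with a common probability $\theta>0$. This gives (2), and hence $T<\infty$ with probability one. ∎

### B. Proof of Theorem 2

Every iteration is full. Fix $v\in S_0$. By (1), the end of any walk of length $l$ from $v$ lies in $S_l$. Any walk can be lengthened by two steps without changing its end.

A cluster therefore becomes blocked if it has only one node, or if two of its nodes are reached from $v$ by walks of equal parity. Collapse then follows from (∗). If $G$ is not bipartite, every node is reached with both parities. If $G$ is bipartite, nodes on the same side are reached with the same parity. Only the stated exception remains.

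In the exceptional case, start from one failed node. Inductively, $S_l$ is nonempty and lies on one side, so no cluster is blocked. All of $S_l$ is then healed, and $S_{l+1}$ is its set of neighbors, which is nonempty and lies on the other side. Thus $S_l$ is never $\emptyset$ or $V$. ∎

### C. Proof of Theorem 3

By (3), for all parameter values $f:[0,1]\to[0,1]$ is continuous and nondecreasing, and it fixes 0 and 1. Hence $x_l$ is monotone and converges to a fixed point.

For $0<x<1$ we have $0<L<1$. Substituting $y-x=(1-x)(1-L)$, $1-y=(1-x)L$ and $y=1-L+xL$ in (3) gives

$$f(x)-x=(1-x)(1-L)\big[1-\Phi(x)\big],$$

$$\Phi(x)=\sigma\,(1-y)^{a-2}\,R(y)\,L\,\Big(1+\frac{x}{1/L-1}\Big).$$

The function $1/L$ is convex in $x$ and equals 1 at $x=0$, so $(1/L-1)/x$ is nondecreasing. If $\sigma>0$, all factors of $\Phi$ are therefore positive and nonincreasing in $x$, and $L$ is strictly decreasing. So $\Phi$ is strictly decreasing. If $\sigma=0$, then $\Phi=0$.

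In both cases there is an $\epsilon^*\in[0,1]$ with $f(x)<x$ on $(0,\epsilon^*)$ and $f(x)>x$ on $(\epsilon^*,1)$. The two limits follow. Without losses, $\Phi(0^+)=1+1/(p\lambda'(1))>1$, while $R(1)=0$ gives $\Phi(1^-)=0$. Thus $\epsilon^*$ is an interior fixed point.

It remains to check the two sufficient conditions for convexity. The function $z^{-d}$ is convex. In general, convexity means $\lambda\lambda''\le2(\lambda')^2$. Fix $z$, let $K$ take the value $i$ with probability $\lambda_iz^i/\lambda(z)$, and put $m=\mathbb E K$. The inequality becomes $\mathbb E[K(K-1)]\le2m^2$. If $1\le K\le8$, the left side is at most $8(m-1)=2m^2-2(m-2)^2$. ∎

### D. Proof of Theorem 4

Put $d=\lambda'(1)\ge1$, $k=pd$ and $c=1+k$. Since $x_l$ converges monotonically to a fixed point, it suffices to prove $f(x)<x$ for $0<x<1/((a-1)c^2)$. From $\rho(z)\le z$ we obtain

$$f(x)\le y\big[1-(1-y)^{a-1}(1-y^a)\big]. \tag{5}$$

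*Case $a\ge3$.* We use $1-\prod_j(1-t_j)\le\sum_jt_j$ for $t_j\in[0,1]$. It gives

$$y=\sum_i\lambda_i\big[1-(1-x)(1-px)^i\big]\le cx.$$

Applied to $a-3$ factors $1-y$, one factor $(1-y)^2$ and one factor $1-y^a$, it bounds the bracket in (5) by

$$(a-3)y+(2y-y^2)+y^a\le(a-1)y.$$

Hence $f(x)\le(a-1)c^2x^2<x$.

*Case $a=2$.* The right side of (5) is increasing in $y$ on $[0,1]$ and equals $g(y)=y^2\big(1+y(1-y)\big)$. Put $s=\sqrt x\in(0,1)$, so that $k<1/s-1$.

Jensen's inequality gives $L\ge(1-px)^d$. For $0\le t\le x$, the inequalities $p(d-1)\ge k-1$ and $e^u\ge1+u$ give

$$(1-pt)^{d-1}\le e^{-(k-1)t}\le\big(1+(k-1)t/2\big)^{-2}.$$

Consequently,

$$1-L\le\int_0^xk(1-pt)^{d-1}\,dt\le\frac{2kx}{2+(k-1)x}\le\frac{2s(1-s)}{2+s-2s^2},$$

where the last step uses that $2kx/(2+(k-1)x)$ increases with $k$. It follows that

$$y=x+(1-x)(1-L)\le\frac{s(2-s^2)}{2+s-2s^2}=\frac{s}{1+r}=:z,\qquad r=\frac{s(1-s)}{2-s^2}>0.$$

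Since $s(1-s)\le2r$,

$$z(1-z)=\frac{r\big(2+s(1-s)\big)}{(1+r)^2}\le2r.$$

Therefore $f(x)\le g(z)\le z^2(1+2r)<z^2(1+r)^2=x$. ∎
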